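\documentclass{article}
\usepackage{amsmath,amsthm,amssymb,bm,fullpage,times}
\usepackage{algorithm,algorithmic}
\allowdisplaybreaks
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\vect}[1]{\bm{#1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{Non-monotone DR-submodular Maximization with Feasibility on Average:\\ Tight Approximation Ratios, Offline and Online}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The optimal ratio for maximizing a non-monotone DR-submodular function over a general convex set $\K\subseteq[0,1]^n$ is $(1-m)/4$, where $m=\min_{\vect x\in\K}\|\vect x\|_\infty$. This guarantee vanishes under demanding covering constraints, such as a high minimum investment. Such constraints, however, often have to be met only on average.

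In this paper, we show that when only the mean of the solution must lie in $\K$, the optimal ratio is $(2\theta+o(1))/\ln\Lambda$ as $\Lambda=\min\{n,1/(1-m)\}$ grows. Here $\theta=0.5671\ldots$ is the solution of $\theta e^{\theta}=1$. First, we attain this ratio offline by gradient ascent over lotteries. Next, we attain it online, with regret $O(1/\sqrt T)$ and with the average of the played points exactly in $\K$. Finally, we prove that a larger leading constant requires $\exp(n^{\Omega(1)})$ queries. The same constant determines, as $\beta\to1$, the best $(\alpha,\beta)$-approximation for the sum of a submodular and a linear function.
\end{abstract}

\section{Introduction}

We study the maximization of a non-negative, non-monotone DR-submodular function $F$ over a convex set $\K\subseteq[0,1]^n$ that need not be down-closed. D\"urr, Thang, Srivastav and Tible~\cite{DTST} gave the first guarantee for this problem, in terms of $m=\min_{\vect x\in\K}\|\vect x\|_\infty$. They also asked how the approximation ratio depends on the parameters of an instance. The optimal dependence on $m$ is now known to be $(1-m)/4$, offline and online~\cite{Du,MF}.

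The example of a general set in~\cite{DTST} is an advertising campaign with a minimum and a maximum investment, and the same paper considers campaigns that run over many rounds. Taken together, these suggest a question. An investment target usually concerns the whole campaign and not each single day. \emph{What ratio is achievable if the constraint has to hold only on average?} The relaxation can matter a great deal. For $F=\sum_{i=1}^k x_i(1-x_i')$, the point $x_i=1-x'_i=1/k$ has value $1/k$. The lottery that plays $(\vect 1,\vect 0)$ with probability $1/k$ and $(\vect 0,\vect 1)$ otherwise has the same mean and value $1$. One might therefore hope for a constant ratio over every convex set. We show that the loss is logarithmic, and we find its leading constant.

Throughout, $F$ is non-negative and continuously differentiable on $[0,1]^n$, and its values and gradients can be queried anywhere in the cube. The set $\K$ is compact. We can project onto it, optimize linear functions over it, and find a point that attains $m$.

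An offline algorithm is \emph{feasible on average} if it returns a random point $\vect X\in[0,1]^n$ with $\E[\vect X]\in\K$. We compare $\E[F(\vect X)]$ with $\max_{\K}F$.

In the online setting, functions $F^1,\ldots,F^T$ are fixed in advance. In round $t$ the algorithm plays $\vect X^t\in[0,1]^n$ and then gains access to $F^t$. We require $\frac1T\sum_t\vect X^t\in\K$. The \emph{$\alpha$-regret} is
\[
\alpha\cdot\max_{\vect y\in\K}\frac1T\sum_{t=1}^TF^t(\vect y)-\frac1T\sum_{t=1}^T\E\bigl[F^t(\vect X^t)\bigr].
\]

\subsection{Our contributions}

Let $\theta=e^{-\theta}=0.5671\ldots$, and let $\Lambda=\max\{2,\min\{n,1/(1-m)\}\}$. Our results are as follows (see also Table~\ref{tab}).

\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.6}
\begin{tabular}{|l||c|c|c|}
\hline
Feasibility & Offline & Online & Hardness\\
\hline\hline
of every point & $\frac{1-m}{4}$ \cite{Du} & $\frac{1-m}{4}$ \cite{MF} & $\frac{1-m}{4}+\eps$ \cite{MF}\\
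\hline
on average & $\frac{2\theta-o(1)}{\ln\Lambda}$ (Theorem~\ref{thm:off}) & $\frac{2\theta-o(1)}{\ln\Lambda}$ (Theorem~\ref{thm:on}) & $\frac{2\theta+\eps}{\ln\Lambda}$ (Theorem~\ref{thm:hard})\\
\hline
\end{tabular}
\caption{Approximation ratios over general convex sets. The second row is new, and its asymptotics refer to $\Lambda\to\infty$.}
\label{tab}
\end{table}

\begin{description}
\item[Offline setting.] We give an algorithm that is feasible on average and has ratio $(2\theta-o(1))/\ln\Lambda$, with additive error $O(1/\sqrt T)$ after $T$ iterations. The dependence on $1-m$ thus improves from linear to inverse logarithmic. Moreover, \emph{every} convex set admits the ratio $(2\theta-o(1))/\ln n$, even if $m=1$. The main step is a linear upper bound on $F$ that can be computed without knowing the optimum. We obtain it by descending a random staircase of scales.

\item[Online setting.] The same ratio is achieved with regret $O(1/\sqrt T)$. The average of the played points lies in $\K$ with probability one.

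\item[Hardness.] The constant $2\theta$ is optimal for every pair $(n,m)$ with $\Lambda$ large. Exceeding it takes $\exp(n^{\Omega(1)})$ queries. Apart from frozen coordinates, the hard set has one maximum and one minimum investment constraint.

\item[Linear regularizers.] For maximizing a non-negative submodular function plus an arbitrary linear function, the best $(\alpha,\beta)$-approximation has $\alpha=(2\theta+o(1))/\ln\frac1{1-\beta}$ as $\beta\to1$. In particular, no constant $\alpha>0$ is possible at $\beta=1$. The best earlier bounds known to us are $\alpha\sim(1-\beta)\ln\frac1{1-\beta}$ and the impossibility of $(0.408,1)$, both due to Qi~\cite{Qi}.
\end{description}

\subsection{Related work}

\paragraph{General convex sets.}
Vondr\'ak~\cite{Von} showed that a constant ratio over general polytopes needs exponentially many queries. The ratio $(1-m)/(3\sqrt3)$ of~\cite{DTST} was extended to the online setting in~\cite{TS} and improved to $(1-m)/4$ in~\cite{DLWXZ,Du}. Mualem and Feldman~\cite{MF} achieved $(1-m)/4$ online and proved it optimal. Mualem, Tukan and Feldman~\cite{MTF} interpolate between general and down-closed sets. For the down-closed case, see the recent papers~\cite{AD,CGLSZ}. In all of these works every output is feasible.

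\paragraph{Constraints on averages.}
Long-term constraints were studied in online convex optimization by Mahdavi, Jin and Yang~\cite{MJY}, and for monotone DR-submodular rewards in~\cite{SF,RSF}. For non-monotone set functions, independent rounding preserves the mean $\vect x$ but can lose a factor of order $1-\|\vect x\|_\infty$ against the best distribution with that mean~\cite{RS,CL}. The Lagrangian form of our problem is the regularized problem of Bodek and Feldman~\cite{BF}, studied further in~\cite{Qi}.

\paragraph{Techniques.}
Running gradient ascent on a linear surrogate follows~\cite{CHK} and the linearization framework of Pedramfar and Aggarwal~\cite{PA}. We also use the greedy vectors of Edmonds~\cite{Edm}. Hiding a random set inside a symmetric function is the method of~\cite{FMV,Von}. To our knowledge, the staircase inequality and the hard functions are new.

\section{Preliminaries and Notations}\label{sec:pre}

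Vectors are written in boldface and compared coordinatewise, and $\|\cdot\|$ is the Euclidean norm. We define $\vect w\oplus\vect y$ by $(\vect w\oplus\vect y)_i=w_i+(1-w_i)y_i$. For $C\subseteq[n]$, the vector $\vect y_C$ equals $\vect y$ on $C$ and is zero elsewhere.

A differentiable $F$ is \emph{DR-submodular} if $\vect x\ge\vect y$ implies $\nabla F(\vect x)\le\nabla F(\vect y)$. If $F$ is twice differentiable, this means that all entries of its Hessian are non-positive. Such a function is concave along non-negative directions. We write $D$ for the diameter of $\K$, and $G$ for a bound on $\|\nabla F\|$ over the cube. Since $\partial_iF$ lies between $\partial_iF(\vect 1)$ and $\partial_iF(\vect 0)$,
\begin{equation}\label{eq:G}
|g_i|\le\max_{[0,1]^n}|\partial_iF|\ \text{ for all } i\qquad\Longrightarrow\qquad\|\vect g\|\le2G .
\end{equation}

We use the standard regret bound for projected gradient ascent~\cite{Zin}, in the form of~\cite[Theorem 3.1]{Haz}. Let $\K'$ be compact and convex with diameter at most $D$, let $\vect x^1\in\K'$, and let $\|\vect g^t\|\le2G$ for all $t$. If $\vect x^{t+1}=\mathrm{Proj}_{\K'}\bigl(\vect x^t+\frac{D}{2G\sqrt t}\vect g^t\bigr)$, then
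\begin{equation}\label{eq:oga}
\sum_{t=1}^T\ip{\vect g^t}{\vect y-\vect x^t}\le3DG\sqrt T\qquad\forall\,\vect y\in\K'.
\end{equation}

\subsection*{Properties of DR-submodularity and of the domain}

The first two lemmas are standard, in the spirit of~\cite{FNS} and~\cite{Edm} respectively. All three are proved in the appendix.

\begin{lemma}\label{lem:near}
If $(1-\eps)\vect y\le\vect w\le(1-\eps)\vect y+\eps\vect 1$, then $F(\vect w)\ge(1-\eps)^2F(\vect y)$.
\end{lemma}

\begin{lemma}\label{lem:greedy}
Let $\Psi:[0,1]^r\to\mathbb R^+$ be DR-submodular and let $\xi_1\ge\dots\ge\xi_r\ge0$. Define the \emph{greedy vector} by $d_l=\Psi(\vect e_1+\dots+\vect e_l)-\Psi(\vect e_1+\dots+\vect e_{l-1})$. Then $\Psi(\vect y)-\Psi(\vect 0)\ge\ip{\vect d}{\vect y}$ for all $\vect y\in[0,1]^r$, and $\ip{\vect d}{\vect\xi}\ge-\xi_1\Psi(\vect 0)$.
\end{lemma}

Let $[l_i,h_i]$ be the range of $x_i$ on $\K$. We freeze and discard the coordinates with $l_i=h_i$. Put
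\[
\mathcal B=\prod_i\bigl[l_i,\ \min\{1,\,2h_i-l_i\}\bigr]\supseteq\K .
\]
\emph{Box coordinates} are those obtained by mapping each side of $\mathcal B$ increasingly and affinely onto $[0,1]$. This change preserves DR-submodularity, non-negativity and means.

\begin{lemma}\label{lem:box}
One can compute $\vect z,\vect o\in\K$ such that, in box coordinates, $z_i\le1-1/\Lambda$ and $\frac1{4n}\le o_i\le1-\frac1{4n}$ for all $i$.
\end{lemma}

\section{Offline Maximization with Feasibility on Average}\label{sec:off}

In this section, we attach to each point $\vect x$ a lottery with mean $\vect x$ and an ascent direction. We then run gradient ascent along these directions. Fix $M\ge2$ and $\eps\in(0,1/2]$, and set
\begin{equation}\label{eq:NZ}
N=1+\Bigl\lceil\frac{\ln M+\eps^{-2}}{1+\theta-\eps}\Bigr\rceil,\qquad Z=\frac{1+\theta}{2\theta}\,N+\frac{12}{\eps}.
\end{equation}

Let $\vect x\in[0,1-1/M]^n$. Split the coordinates into two \emph{blocks}, $A=\{i:x_i\le1/2\}$ and $B=[n]\setminus A$. The \emph{reflection} $\hat{\vect w}$ of a point $\vect w$ replaces $w_i$ by $1-w_i$ on $B$. Let $\hat F(\vect w)=F(\hat{\vect w})$ and $\vect\xi=\hat{\vect x}$. Then $\vect\xi\le\frac12\vect 1$, and $\xi_i\ge1/M$ on $B$. DR-submodularity now reads as follows.
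\begin{itemize}
\item[$(*)$] $\partial_i\hat F$ is non-increasing in the coordinates of the block of $i$, and non-decreasing in those of the other block.
\end{itemize}

For a \emph{scale} $\lambda\ge0$, define
\[
P_i(\lambda)=\begin{cases}1-e^{-\lambda\xi_i}&\text{if }\lambda\xi_i<1,\\ 1&\text{otherwise,}\end{cases}
\qquad\qquad \tilde P_i(\lambda)=1-e^{-\min\{\lambda\xi_i,\,1\}}.
\]
Both are non-decreasing in $\lambda$, and $\tilde P_i$ is Lipschitz. Moreover,
\begin{equation}\label{eq:P}
\tilde{\vect P}(\lambda)\le\vect P(\lambda)\le\lambda\vect\xi,\qquad\qquad \tilde P_i'(\lambda)=\xi_i\bigl(1-P_i(\lambda)\bigr)\quad\text{for }\lambda\xi_i\neq1.
\end{equation}

The procedure below draws scales $\lambda_0,\lambda_1,\ldots$ and assigns them to the two blocks in turn. Let $C_j=B$ for even $j$ and $C_j=A$ for odd $j$. Write $[\vect p\,|\,\vect q]_j$ for the vector equal to $\vect p$ on $C_{j-1}$ and to $\vect q$ on $C_j$. Step $j$ uses the points
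\[
\vect w^j=[\vect P(\lambda_{j-1})\,|\,\vect P(\lambda_j)]_j,\qquad
\vect v^j(\lambda)=[\vect P(\lambda_{j-1})\,|\,\tilde{\vect P}(\lambda)]_j,\qquad
\vect z^j=\vect v^j(0),
\]
and two vectors.
\begin{itemize}
\item The vector $\vect c^j$ is supported on $C_j$, where $c^j_i=\bigl(1-P_i(\lambda_j)\bigr)\,\partial_i\hat F\bigl(\vect v^j(\lambda_j)\bigr)$.
\item The vector $\vect d^j$ is supported on $\{i\in C_{j-1}:\lambda_{j-1}\xi_i<1\}$. It is the greedy vector of $\vect y\mapsto\hat F(\vect z^j\oplus\vect y)$ on these coordinates, sorted by decreasing $\xi_i$. This function is DR-submodular by $(*)$.
\end{itemize}

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE $\lambda_0\gets M$, $\vect s\gets\vect 0$, $j\gets1$. Start with an empty list of weighted points.
\WHILE{$j<N$ and $\lambda_{j-1}>\eps$}
\STATE Draw $\lambda_j$ uniformly from $[0,\theta\lambda_{j-1}]$. List $\vect v^j(\theta\lambda_{j-1})$ with weight $1/(\theta\lambda_{j-1})$.
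\STATE $\vect s\gets\vect s+\vect c^j-\vect d^j$, $j\gets j+1$.
\ENDWHILE
\STATE $J\gets j$.
\IF{$\lambda_{J-1}\le\eps$ (\emph{success})}
\STATE Draw $\lambda_J$ uniformly from $[0,\eps]$. List $\vect v^J(\eps)$ with weight $1/\eps$ and $\vect w^J$ with weight $1$. Set $\vect s\gets\vect s+\vect c^J$.
\ELSE
\STATE $\lambda_J\gets0$. List $\vect z^J$ with weight $1/\lambda_{J-1}$. Set $\vect s\gets\vect s-\vect d^J$.
\ENDIF
\STATE Give each listed point the probability $\text{weight}/Z$. Put the remaining probability on the point that makes the mean equal to $\vect\xi$.
\RETURN the reflection $\mu$ of this lottery, and the vector $\vect g$ equal to $\vect s/Z$ on $A$ and to $-\vect s/Z$ on $B$.
\end{algorithmic}
\caption{Random Staircase $(\vect x)$}
\label{alg:stair}
\end{algorithm}

The lottery $\mu$ does not depend on $F$, and computing $\vect g$ takes $O(nN)$ queries. The choice of $\theta$ has a simple explanation. A step lowers $\ln\lambda$ by $1+\ln(1/\theta)$ in expectation, and it uses $(1+1/\theta)/2$ copies of $\vect\xi$ on average. The quotient of these two quantities is largest when $\theta=e^{-\theta}$, where it equals $2\theta$.

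We first check that the procedure is well defined.

\begin{lemma}\label{lem:valid}
For every outcome of the scales, $\mu$ is a distribution on $[0,1]^n$ with mean $\vect x$, and $|g_i|\le\max|\partial_iF|$ for all $i$. Success has probability at least $1-\eps$.
\end{lemma}

\begin{proof}
The weights listed in the loop grow by a factor of at least $1/\theta$, and the last of them is at most $1/(\theta\eps)$. The total weight is therefore at most $\frac1{\eps\theta(1-\theta)}+\frac1\eps+1\le\frac6\eps\le\frac Z2$.

By~\eqref{eq:P}, the point listed in step $j<J$, multiplied by its weight, is at most $\vect\xi/\theta$ on $C_{j-1}$ and at most $\vect\xi$ on $C_j$. So two consecutive steps contribute at most $(1+1/\theta)\vect\xi$, and the loop contributes at most $\frac N2(1+1/\theta)\vect\xi$. The last step contributes at most $2\vect\xi$. Hence the weighted sum of the listed points is at most $Z\vect\xi$. The remaining point has probability at least $1/2$, so it lies between $\vect 0$ and $2\vect\xi\le\vect 1$.

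Each step changes $s_i$ by at most $\max|\partial_iF|$, and $J\le N\le Z$. This gives the bound on $g_i$.

Finally, failure implies $M\prod_{j=1}^{N-1}(\theta U_j)>\eps$, where the $U_j$ are independent and uniform on $[0,1]$. We apply Markov's inequality to the $\eps$-th power, using $\ln\theta=-\theta$ and $\ln(1+\eps)\ge\eps-\eps^2$:
\[
\ln\Pr[\text{failure}]\le\eps\Bigl(\ln\frac M\eps-(N-1)(1+\theta-\eps)\Bigr)\le\eps\ln\frac1\eps-\frac1\eps\le1-\frac1\eps\le\ln\eps. \qedhere
\]
\end{proof}

The next lemma is the core of the analysis. It holds for every outcome of the scales.

\begin{lemma}\label{lem:stair}
Let $\vect y\in[0,1]^n$. In case of success, $\hat F(\vect w^J)+\ip{\vect s}{\hat{\vect y}}\ge(1-\eps)F(\vect y)$. In case of failure, $\ip{\vect s}{\hat{\vect y}}\ge0$.
\end{lemma}

\begin{proof}
For a block $C$, let $\Delta_C(\vect w)=\hat F(\vect w\oplus\hat{\vect y}_C)-\hat F(\vect w)$. By $(*)$, $\Delta_C(\vect w)$ is non-decreasing in the coordinates of $\vect w$ outside $C$.

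We start with two linear bounds. By $(*)$, $\hat F$ is concave along non-negative directions within $C_j$. Moreover, $\vect v^j(\lambda_j)$ is obtained from $\vect w^j$ by lowering coordinates of $C_j$. Hence
\begin{equation}\label{eq:up}
\Delta_{C_j}(\vect w^j)\le\sum_{i\in C_j}\partial_i\hat F(\vect w^j)(1-w^j_i)\hat y_i\le\ip{\vect c^j}{\hat{\vect y}}.
\end{equation}
The point $\vect z^j$ vanishes on $C_j$. So for every $\vect w$ that agrees with $\vect z^j$ on $C_{j-1}$, Lemma~\ref{lem:greedy} gives
\begin{equation}\label{eq:low}
\Delta_{C_{j-1}}(\vect w)\ge\Delta_{C_{j-1}}(\vect z^j)\ge\ip{\vect d^j}{\hat{\vect y}}.
\end{equation}

Let $Y_j=\Delta_{C_{j-1}}(\vect w^j\oplus\hat{\vect y}_{C_j})$. We have $Y_1=0$, since $\vect P(M)$ equals $1$ on $B$. Adding the two blocks of $\hat{\vect y}$ in either order shows that
\begin{equation}\label{eq:order}
\hat F(\vect w^j\oplus\hat{\vect y})-\hat F(\vect w^j)=\Delta_{C_j}(\vect w^j)+Y_j=\Delta_{C_{j-1}}(\vect w^j)+\Delta_{C_j}(\vect w^j\oplus\hat{\vect y}_{C_{j-1}}).
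\end{equation}
Let $1\le j<J$. Then $\lambda_{j+1}\le\lambda_{j-1}$; this also holds for $j+1=J$, because $\lambda_J\le\eps<\lambda_{J-2}$. Thus $\vect w^{j+1}$ agrees with $\vect w^j$ on $C_j$, and is at most $\vect w^j$ on $C_{j+1}=C_{j-1}$. Therefore,
\begin{align*}
Y_{j+1}&\le\Delta_{C_j}(\vect w^j\oplus\hat{\vect y}_{C_{j-1}})\tag{monotonicity of $\Delta_{C_j}$}\\
&=Y_j+\Delta_{C_j}(\vect w^j)-\Delta_{C_{j-1}}(\vect w^j)\tag{by \eqref{eq:order}}\\
&\le Y_j+\ip{\vect c^j-\vect d^j}{\hat{\vect y}}.\tag{by \eqref{eq:up} and \eqref{eq:low}}
\end{align*}
Summing gives $Y_J\le\sum_{j<J}\ip{\vect c^j-\vect d^j}{\hat{\vect y}}$.

In case of failure, the claim follows from $Y_J\ge\ip{\vect d^J}{\hat{\vect y}}$, which is an instance of~\eqref{eq:low}. In case of success, \eqref{eq:order} and~\eqref{eq:up} give $\hat F(\vect w^J\oplus\hat{\vect y})\le\hat F(\vect w^J)+\ip{\vect s}{\hat{\vect y}}$. Here $\vect w^J\le\eps\vect\xi\le\frac\eps2\vect 1$. By Lemma~\ref{lem:near}, applied to the reflection of $\vect w^J\oplus\hat{\vect y}$, the left-hand side is at least $(1-\eps/2)^2F(\vect y)\ge(1-\eps)F(\vect y)$.
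\end{proof}

Averaging over the scales now gives the linear upper bound on $F$.

\begin{lemma}\label{lem:lin}
Let $(\mu,\vect g)$ be the output of Algorithm~\ref{alg:stair} and let $\vect X\sim\mu$. For every $\vect y\in[0,1]^n$,
\[
\frac{(1-\eps)^2}{Z}\,F(\vect y)\le\E\bigl[F(\vect X)+\ip{\vect g}{\vect y-\vect x}\bigr].
\]
\end{lemma}

\begin{proof}
By~\eqref{eq:P}, $\ip{\vect c^j}{\vect\xi}$ is almost surely the derivative of $\lambda\mapsto\hat F(\vect v^j(\lambda))$ at $\lambda_j$. So if $\lambda_j$ is uniform on $[0,b]$ given the earlier scales, then
\[
\E\bigl[\ip{\vect c^j}{\vect\xi}\,\big|\,\lambda_0,\ldots,\lambda_{j-1}\bigr]=\frac{\hat F(\vect v^j(b))-\hat F(\vect z^j)}{b}.
\]
By Lemma~\ref{lem:greedy}, $-\ip{\vect d^j}{\vect\xi}\le\hat F(\vect z^j)/\lambda_{j-1}$. In the loop, $b=\theta\lambda_{j-1}\le\lambda_{j-1}$, so the two terms in $\hat F(\vect z^j)$ have a non-positive sum.

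Hence, in each of the three kinds of step, the conditional expected increase of $\ip{\vect s}{\vect\xi}$ is at most the weighted value of the listed point $\vect v^j(\cdot)$ or $\vect z^J$. The kind of step $j$ is determined by $\lambda_0,\ldots,\lambda_{j-1}$. Summing over the steps, and using $F\ge0$ for the unlisted point of the lottery, we obtain
\[
\E\bigl[\ip{\vect s}{\vect\xi}+\mathbf 1_{\text{success}}\,\hat F(\vect w^J)\bigr]\le Z\,\E[F(\vect X)].
\]
By Lemmas~\ref{lem:valid} and~\ref{lem:stair}, the same expectation with $\hat{\vect y}$ in place of $\vect\xi$ is at least $(1-\eps)^2F(\vect y)$. The lemma follows, since $\ip{\vect s}{\hat{\vect y}-\vect\xi}=Z\ip{\vect g}{\vect y-\vect x}$.
\end{proof}

We now fix the parameters as
\[
\eps=\min\{1/2,(\ln\Lambda)^{-1/3}\},\qquad M=\Lambda/\eps,\qquad\alpha(\Lambda)=(1-\eps)^4/Z.
\]
By~\eqref{eq:NZ}, $\alpha(\Lambda)=\Omega(1/\ln\Lambda)$ for all $\Lambda\ge2$, and
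\[
\alpha(\Lambda)=\frac{2\theta-O\bigl((\ln\Lambda)^{-1/3}\bigr)}{\ln\Lambda}.
\]

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE Take $\vect z$ from Lemma~\ref{lem:box}. Let $\K'=(1-\eps)\K+\eps\vect z$ and $\vect x^1=\vect z$.
\FOR{$t=1$ to $T$}
\STATE Run Algorithm~\ref{alg:stair} at $\vect x^t$ in box coordinates. Map its lottery back to obtain $\mu^t$. Divide each entry of its vector by the corresponding side length of $\mathcal B$ to obtain $\vect g^t$.
\STATE $\vect x^{t+1}\gets\mathrm{Proj}_{\K'}\bigl(\vect x^t+\frac D{2G\sqrt t}\,\vect g^t\bigr)$.
\ENDFOR
\RETURN the uniform mixture of $\mu^1,\ldots,\mu^T$.
\end{algorithmic}
\caption{Gradient Ascent over Lotteries}
\label{alg:ga}
\end{algorithm}

\begin{theorem}\label{thm:off}
Algorithm~\ref{alg:ga} makes $O(Tn\ln\Lambda)$ queries and always returns a lottery whose mean lies in $\K$. A point $\vect X$ drawn from this lottery satisfies
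\[
\E[F(\vect X)]\ge\alpha(\Lambda)\max_{\vect y\in\K}F(\vect y)-\frac{3DG}{\sqrt T}.
\]
\end{theorem}

\begin{proof}
The set $\K'$ is contained in $\K$. It is a scaled translate of $\K$, so we can project onto it. In box coordinates it lies in $[0,1-1/M]^n$, so Algorithm~\ref{alg:stair} applies. By Lemma~\ref{lem:valid}, the returned lottery has mean $\frac1T\sum_t\vect x^t\in\K$.

The change of coordinates preserves $\ip{\vect g}{\vect y-\vect x}$ and the bound $|g_i|\le\max|\partial_iF|$. Thus $\|\vect g^t\|\le2G$ by~\eqref{eq:G}. Let $\vect y\in\K$, $\vect y'=(1-\eps)\vect y+\eps\vect z\in\K'$ and $\vect X^t\sim\mu^t$. Lemmas~\ref{lem:near} and~\ref{lem:lin} give
\begin{equation}\label{eq:round}
\alpha(\Lambda)F(\vect y)\le\frac{(1-\eps)^2}ZF(\vect y')\le\E\bigl[F(\vect X^t)+\ip{\vect g^t}{\vect y'-\vect x^t}\,\big|\,\vect x^t\bigr].
\end{equation}
The theorem follows by averaging over $t$ and applying~\eqref{eq:oga}.
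\end{proof}

\section{Online Maximization with Feasibility on Average}\label{sec:on}

Since $\mu^t$ does not depend on the objective, Algorithm~\ref{alg:ga} can be run online. In round $t$ we play $\vect X^t\sim\mu^t$, and we then compute $\vect g^t$ from $F^t$. This keeps the \emph{expected} average in $\K$. To make the realized average feasible, we track the deviation $\vect u^t=\sum_{s\le t}(\vect X^s-\vect x^s)$ in box coordinates and cancel it at the end.

\begin{algorithm}[ht]
\begin{algorithmic}[1]
\STATE $t\gets1$, $\vect u^0\gets\vect 0$.
\WHILE{$T-t\ge4n(\|\vect u^{t-1}\|_\infty+1)$}
\STATE Perform iteration $t$ of Algorithm~\ref{alg:ga}, playing $\vect X^t\sim\mu^t$ and computing $\vect g^t$ from $F^t$.
\STATE Update $\vect u^t$ and set $t\gets t+1$.
\ENDWHILE
\STATE Let $t_0=t-1$. In all remaining rounds play $\vect o-\vect u^{t_0}/(T-t_0)$, in box coordinates, with $\vect o$ from Lemma~\ref{lem:box}.
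\end{algorithmic}
\caption{Online Gradient Ascent with Repayment}
\label{alg:on}
\end{algorithm}

\begin{theorem}\label{thm:on}
Let $F^1,\ldots,F^T$ be DR-submodular, with values in $[0,F_{\max}]$ and gradient norms at most $G$. Algorithm~\ref{alg:on} always satisfies $\frac1T\sum_t\vect X^t\in\K$, and its $\alpha(\Lambda)$-regret is at most
\[
\frac{3DG+O(n^{3/2}F_{\max})}{\sqrt T}.
\]
Without repayment, the expected average lies in $\K$ and the $\alpha(\Lambda)$-regret is at most $3DG/\sqrt T$.
\end{theorem}

\begin{proof}
Consider first the run without repayment. Inequality~\eqref{eq:round} holds for $F^t$ in round $t$, and~\eqref{eq:oga} gives the regret bound. Given the past, $\vect X^t$ has mean $\vect x^t\in\K$, so the expected average lies in $\K$.

Algorithm~\ref{alg:on} agrees with this run up to round $t_0<T$. Each round changes $\|\vect u^t\|_\infty$ by at most $1$, so the loop condition ensures $T-t_0\ge4n\|\vect u^{t_0}\|_\infty$. By Lemma~\ref{lem:box}, the point played afterwards lies in $\mathcal B$. The sum of all played points is $\sum_{t\le t_0}\vect x^t+(T-t_0)\vect o$, which lies in $T\K$.

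In the run without repayment, $\vect u^t$ is a martingale with $\E\|\vect u^T\|^2\le nT$. Doob's inequality gives $\E\max_t\|\vect u^t\|\le2\sqrt{nT}$. The loop condition fails at $t_0+1$, so
\[
\E[T-t_0]\le1+4n\bigl(2\sqrt{nT}+1\bigr).
\]
Each of these last rounds loses at most $F_{\max}$ against the run without repayment.
\end{proof}

\section{Hardness of Approximation}\label{sec:hard}

In this section, we show that the constant $2\theta$ cannot be improved.

\begin{theorem}\label{thm:hard}
For every $\delta>0$ there are $c>0$ and $\Lambda_0$ with the following property. For all $n$ and $m\in[0,1]$ with $\Lambda\ge\Lambda_0$, there is a polytope $\K\subseteq[0,1]^n$ with $\min_{\K}\|\vect x\|_\infty=m$ on which every algorithm that is feasible on average, and makes at most $\exp(n^c)$ value and gradient queries, has
\[
\E[F(\vect X)]\le\frac{2\theta+\delta}{\ln\Lambda}\,\max_{\K}F
\]
for some non-negative DR-submodular $F$ of class $C^2$. Moreover $\max_{\K}F\ge1$, and $F$ and its partial derivatives are $O_\delta(n)$.
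\end{theorem}

\subsection{The instances}

Fix $\eps\in(0,1/10]$. The integer $k$ is large in terms of $\eps$, and $C$ denotes constants that depend only on $\eps$. Set
\[
\ell=\ln k,\qquad\gamma=\ell^{-2},\qquad\nu=\ell^{-3},\qquad\tau=\ell^{-4},\qquad R=\ell^{17},\qquad H=\tau k/16 .
\]
Take disjoint blocks $A$ and $B$ of $kr$ coordinates each. The hidden set $S$ has $r$ elements in each block. Our functions depend on $\vect x$ through four numbers:
\[
a=R+\frac1r\sum_{i\in A}x_i,\quad p=\frac1r\sum_{i\in A\cap S}x_i,\qquad b=R+\frac1r\sum_{i\in B}(1-x_i),\quad q=\frac1r\sum_{i\in B\cap S}(1-x_i).
\]
Thus $p,q\in[0,1]$, $a\in[R+p,R+k]$ and $b\in[R+q,R+k]$. Subscripts $a,b,p,q$ denote partial derivatives. The whole construction is symmetric under exchanging $(a,p)$ with $(b,q)$. Fix a smooth non-increasing function $\omega$ with $\omega=1$ on $(-\infty,0]$ and $\omega=0$ on $[\eps,\infty)$.

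\paragraph{The visible part.}
Let $\eta(\rho)=1-\omega(\rho-\theta+2\eps)$. Define $h$ by $h(-\infty)=0$ and $h'(\rho)=\eta(\rho)+e^\rho\eta(-\rho)$. Then $0\le h'\le1$ and $h'(\rho)=e^\rho h'(-\rho)$. Since $h(0)=\int_0^\infty e^{-\rho}\eta(\rho)\,d\rho$ and $e^{-\theta}=\theta$, we have $\theta\le h(0)\le\theta e^{2\eps}$. Furthermore, $h$ is constant on $[-\eps,0]$ and has slope $1$ on $[\theta-\eps,\infty)$. It follows that
\begin{equation}\label{eq:h}
h(\rho)\ge\max\{0,\rho+\eps\}\qquad\text{for all }\rho.
\end{equation}
Let $\varphi(a)=\int_0^a\omega(\ln(s/H))\,ds$. This function is concave and non-decreasing, equals $a$ on $[0,H]$, and is constant on $[2H,\infty)$. Define
\[
V^0(a,b)=a\,h\bigl(\ln\tfrac ba\bigr)+b\,h\bigl(\ln\tfrac ab\bigr),\qquad V(a,b)=V^0\bigl(\varphi(a),\varphi(b)\bigr).
\]

\paragraph{The hidden part.}
With integrals over $\sigma\in[0,\ln H-\eps]$, let
\begin{gather*}
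U=\int\omega(\ln a-\sigma)\,\omega(\ln b-\sigma)\,d\sigma,\qquad I^A=\int\omega(\ln a-\sigma)\bigl(1-\omega(\ln b-\sigma)\bigr)\,d\sigma,\\
E^A=V_a(a,2H)-V_a(a,b),
\end{gather*}
and define $I^B$ and $E^B$ symmetrically. Let $\pi(s)=1-\omega(\ln(s/\tau))$, with $\pi(0)=0$, and put
\[
u=\int_0^p\pi,\qquad\bar u=\int_p^\infty(1-\pi),\qquad v=\int_0^q\pi,\qquad\bar v=\int_q^\infty(1-\pi).
\]
Then $0\le u\le p$ and $0\le\bar u\le2\tau$. Also $u=0$ for $p\le\tau$, and $u\ge1-2\tau$ for $p=1$. Define
\[
\psi=u\,(I^A-V_a)+v\,(I^B-V_b)+uv\,U-\bar u\,v\,E^A-u\,\bar v\,E^B .
\]

\paragraph{Two corrections.}
The following terms absorb small second derivatives of the wrong sign. The first is
\[
\Pi=(\ell+1)(a+b)-(a-b)\ln\frac ab .
\]
On our domain $a/b\in[1/k,k]$, so $\Pi$ is non-decreasing. It satisfies
\begin{equation}\label{eq:Pi}
\Pi_{aa}\le-\frac1a,\qquad\Pi_{ab}=\frac1a+\frac1b,\qquad0\le\Pi-\Pi(R,R)\le(\ell+1)(a+b-2R).
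\end{equation}
The second is $\Xi=\chi\bigl(\zeta(a)p,\ \zeta(b)q\bigr)$, where $\zeta(a)=\omega(\ln(a/2H))$ and
\[
\chi(s,s')=-(s-\tau/2)_+^3(2-s')^2-(s'-\tau/2)_+^3(2-s)^2 .
\]
On $[0,1]^2$ we have $-8\le\chi\le0$, $\chi_{ss}\le0$ and $\chi_{ss'}\ge0$. Direct differentiation also gives
\begin{equation}\label{eq:chi}
\chi_{ss}\le-\tau^3/4\quad\text{and}\quad\chi_{ss'}\ge\tau^3/4\qquad\text{whenever }\max\{s,s'\}>\tau .
\end{equation}

The instances are
\[
F_0=\eps+V-V(R,R)+\gamma\bigl(\Pi-\Pi(R,R)\bigr),\qquad\qquad F_S=F_0+\psi+\nu\,\Xi .
\]
Both are of class $C^2$, and $F_0$ does not depend on $S$.

\subsection{Analysis}

Call block $A$ \emph{active} if $a<2H$ and $p>\tau$, and similarly for $B$.

\begin{lemma}\label{lem:parts}
The following statements hold, together with their symmetric versions.
\begin{enumerate}
\item[(i)] $V$ is concave and non-decreasing, $V_{ab}\ge0$, and $E^A\ge0$.
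\item[(ii)] $I^A$ is non-increasing in $a$ and non-decreasing in $b$. Moreover, $I^A+U=I^A(a,2H)$ and $0\le I^A\le V_a$.
\item[(iii)] Each $f\in\{V_a,I^A,U,E^A\}$ satisfies $|\partial_a^i\partial_b^jf|\le C\ell/(a^ib^j)$ for $i+j\le2$.
\item[(iv)] If $a\ge2H$, then $\psi$ depends only on $(b,q)$. If neither block is active, then $\psi$ and all its derivatives vanish.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $\rho=\ln(b/a)$. The identity $h'(\rho)=e^\rho h'(-\rho)$ gives $V^0_a=h(\rho)\ge0$. Hence
\[
V^0_{aa}=-h'(\rho)/a,\qquad V^0_{bb}=-h'(-\rho)/b,\qquad V^0_{ab}=h'(\rho)/b=h'(-\rho)/a .
\]
This Hessian has non-positive diagonal and zero determinant, so $V^0$ is concave. Composing with $\varphi$ preserves the stated properties. Finally, $V_a$ is non-decreasing in $b$ and constant for $b\ge2H$, so $E^A\ge0$.

(ii) Only the bound $I^A\le V_a$ needs proof. If $a\ge H$, then $I^A=0$. If $a<H$, the integrand vanishes unless $\ln a-\eps<\sigma<\ln\min\{b,H\}\le\ln\varphi(b)$. By~\eqref{eq:h}, $I^A\le h(\ln(\varphi(b)/a))=V_a$.

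(iii) We have $V_a=\varphi'(a)\,h(\ln\varphi(b)-\ln\varphi(a))$, and the argument of $h$ lies in $[-\ell,\ell]$. As functions of $\ln a$, both $\varphi'$ and $\ln\varphi$ have their first two derivatives bounded by $C$. So do $h$ and $\omega$ as functions of their arguments. The integrals run over an interval of length at most $\ell$. Thus each $f$ and its first two derivatives in $(\ln a,\ln b)$ are at most $C\ell$, which is the claim.

(iv) For $a\ge2H$ we have $V_a=I^A=U=E^A=E^B=0$. So $\psi=v(I^B-V_b)$, which does not depend on $a$ or $p$. It vanishes if in addition $q\le\tau$ or $b\ge2H$. Also, $\psi=0$ if $p,q\le\tau$. The region where neither block is active is a union of closed boxes with non-empty interior, so the derivatives vanish there too.
\end{proof}

\begin{lemma}\label{lem:dr}
$F_S$ is DR-submodular.
\end{lemma}

\begin{proof}
Consider $\Sigma=V_a+\psi_p$. Differentiating $\psi$ gives
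\[
\Sigma=\pi(p)\Bigl[(1-v)I^A(a,b)+v\,I^A(a,2H)-\bar v\,E^B\Bigr]+(1-\pi(p))\Bigl[(1-v)V_a(a,b)+v\,V_a(a,2H)\Bigr].
\]
By Lemma~\ref{lem:parts}, the first bracket is at most the second. Apart from the term $\bar vE^B$, both brackets are non-increasing in $a$ and non-decreasing in $b$. Since $\bar v\le2\tau$ and $\pi$ is non-decreasing,
\begin{equation}\label{eq:Sigma}
V_{aa}+\psi_{ap}=\Sigma_a\le\frac{C\tau\ell}a,\qquad V_{ab}+\psi_{bp}=\Sigma_b\ge-\frac{C\tau\ell}b,\qquad\psi_{pp}=\Sigma_p\le0 .
\end{equation}
In addition,
\[
\psi_{pq}=\pi(p)\pi(q)U+(1-\pi(p))\pi(q)E^A+\pi(p)(1-\pi(q))E^B\ge0 .
\]

Next, we claim that
\begin{equation}\label{eq:SS}
\psi_{ap}+\psi_{pp}+\nu\,\Xi_{pp}\le0\qquad\text{and}\qquad\psi_{aq}+\psi_{pq}+\nu\,\Xi_{pq}\ge0 .
\end{equation}
In each sum, the last two terms have the right sign. If $\psi_{ap}\ne0$, then by Lemma~\ref{lem:parts}(iv) we have $a<2H$ and some block is active. So $\zeta(a)=1$, and~\eqref{eq:chi} gives $\nu\,\Xi_{pp}\le-\nu\tau^3/4=-\ell^{-15}/4$. This dominates $|\psi_{ap}|\le C\ell/R=C\ell^{-16}$. If $\psi_{aq}\ne0$, then $a,b<2H$ and some block is active, and the same comparison applies. This proves~\eqref{eq:SS}.

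Now take coordinates $i,j$, possibly equal. Let $e,e'\in\{0,1\}$ indicate whether they lie in $S$. By symmetry we may assume $i\in A$ and $e\ge e'$, so that $e'=ee'$. If $j\in A$, then
\begin{align*}
r^2\partial_i\partial_jF_S&=\bigl[V_{aa}+e\psi_{ap}\bigr]+ee'\bigl[\psi_{ap}+\psi_{pp}+\nu\Xi_{pp}\bigr]+\bigl[\psi_{aa}+\nu\Xi_{aa}+(e+e')\nu\Xi_{ap}\bigr]+\gamma\Pi_{aa}\\
&\le\frac{C(\tau\ell+\ell/R+\nu)-\gamma}{a}\le0 .
\end{align*}
If $j\in B$, then
\begin{align*}
-r^2\partial_i\partial_jF_S&=\bigl[V_{ab}+e\psi_{bp}\bigr]+ee'\bigl[\psi_{aq}+\psi_{pq}+\nu\Xi_{pq}\bigr]+\bigl[\psi_{ab}+\nu\Xi_{ab}+e\nu\Xi_{bp}+e'\nu\Xi_{aq}\bigr]+\gamma\Pi_{ab}\\
&\ge\bigl(\gamma-C(\tau\ell+\ell/R+\nu)\bigr)\Bigl(\frac1a+\frac1b\Bigr)\ge0 .
\end{align*}
In both cases, the first bracket is bounded by~\eqref{eq:Sigma} or Lemma~\ref{lem:parts}(i), the second by~\eqref{eq:SS}, and the last term by~\eqref{eq:Pi}. For the third bracket we used Lemma~\ref{lem:parts}(iii) and $|a\zeta'(a)|,|a^2\zeta''(a)|\le C$. The final inequalities hold because $\tau\ell+\ell/R+\nu=O(\ell^{-3})$ while $\gamma=\ell^{-2}$.
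\end{proof}

Let $\vect y^S$ be the indicator vector of $(A\cap S)\cup(B\setminus S)$. At this point $p=q=1$ and $a=b=R+1$. Write $\theta'=\theta+2\eps$ and $L(\vect x)=a+b-2R$. The function $L$ is affine in $\vect x$.

\begin{lemma}\label{lem:values}
We have $0\le F_0\le\eps+\theta'L$, $\ 0\le F_S\le2k$, and $F_S(\vect y^S)\ge(1-\eps)\ell$.
\end{lemma}

\begin{proof}
$F_0\ge0$ because $V$ and $\Pi$ are non-decreasing. The concave function $V$ has gradient $(h(0),h(0))$ at $(R,R)$. Together with~\eqref{eq:Pi} and $\theta e^{2\eps}+\gamma(\ell+1)\le\theta'$, this gives the upper bound on $F_0$. Since $L\le2k$, $\theta'<0.8$, $\psi\le C\ell$ and $\Xi\le0$, we also get $F_S\le2k$.

By concavity and monotonicity, $V-uV_a-vV_b\ge V(a-u,b-v)\ge V(R,R)$. The remaining negative terms of $F_S$ add up to at most $C\tau\ell+8\nu\le\eps$ in absolute value. Hence $F_S\ge uvU\ge0$. At $\vect y^S$,
\[
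uvU\ge(1-2\tau)^2\bigl(\ln H-\eps-\ln(R+1)\bigr)=\ell-O(\ln\ell). \qedhere
\]
\end{proof}

\begin{lemma}\label{lem:hide}
Let $S$ be uniformly random. If an algorithm makes at most $Q$ value and gradient queries to $F_S$ and returns $\vect X$, then
\[
\E[F_S(\vect X)]\le\eps+\theta'\,\E[L(\vect X)]+4k(Q+1)e^{-r\tau^2/8}.
\]
\end{lemma}

\begin{proof}
Call a point \emph{typical} if ($a\ge4H$ or $p\le\tau/2$) and ($b\ge4H$ or $q\le\tau/2$). At a typical point, $\psi$, $\Xi$ and their gradients vanish. So $F_S$ and $F_0$ give the same answers there.

Fix a point with $a<4H$. Then $p$ is the average of $r$ entries sampled without replacement, and $\E[p]=(a-R)/k\le\tau/4$. Hoeffding's inequality~\cite{Hoe} gives $\Pr[p>\tau/2]\le e^{-r\tau^2/8}$. The same holds for $q$. Thus any fixed point is atypical with probability at most $2e^{-r\tau^2/8}$.

Run the algorithm on $F_0$ with the same random bits, stopping after $Q$ queries. The queries and the output of this run are independent of $S$. Except with probability $2(Q+1)e^{-r\tau^2/8}$, they are all typical. In that case the two runs coincide and $F_S(\vect X)=F_0(\vect X)$. The claim now follows from Lemma~\ref{lem:values}.
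\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:hard}]
Let $k=\lfloor\Lambda^{1-\eps}\rfloor$ and $r=\lfloor(n-1)/(2k)\rfloor$, so that $r\ge n^\eps/3$ for large $\Lambda$. The functions ignore the coordinates outside $A\cup B$, of which there is at least one. Let
\[
\K=\Bigl\{\vect x\in[0,1]^n:\ \sum_{i\in A}x_i\le r,\quad\sum_{i\in B}x_i\ge(k-1)r,\quad x_i=m\ \text{ for }i\notin A\cup B\Bigr\}.
\]
Since $m\ge1-1/k$, we have $\min_{\K}\|\vect x\|_\infty=m$. The point $\vect y^S$, padded with entries $m$, lies in $\K$. Hence $\max_{\K}F_S\ge(1-\eps)\ell\ge(1-\eps)(1-2\eps)\ln\Lambda$.

We have $L\le2$ on $\K$, so feasibility on average implies $\E[L(\vect X)]\le2$. Also $r\tau^2\ge n^\eps/(3\ln^8n)$. For $Q\le\exp(n^{\eps/2})$ and large $\Lambda$, the last term in Lemma~\ref{lem:hide} is therefore at most $\eps$. So some $S$ has $\E[F_S(\vect X)]\le2\theta+6\eps$.

It remains to choose $\eps$ small in terms of $\delta$ and to set $c=\eps/2$. The partial derivatives of $F_S$ are at most $Ck$, by Lemma~\ref{lem:parts}(iii) and the formula for $\Pi$.
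\end{proof}

\begin{corollary}
The same bound on the ratio holds, for large $n$, for online algorithms that make $\mathrm{poly}(n,T)$ queries, keep their expected average in $\K$, and have regret $\mathrm{poly}(n,G,F_{\max})\,T^{-\Omega(1)}$.
\end{corollary}

\begin{proof}
Present the same function in all rounds. Choose $T=\mathrm{poly}(n)$ so that the regret is at most $1/n$, and return the point played in a uniformly random round. This offline algorithm is feasible on average, so Theorem~\ref{thm:hard} applies, with $\delta/2$ in place of $\delta$.
\end{proof}

\section{Submodular Functions with Linear Regularizers}

Let $f:\{0,1\}^n\to\mathbb R^+$ be submodular and given by a value oracle, and let $\vect c\in\mathbb R^n$. Following~\cite{BF}, an \emph{$(\alpha,\beta)$-approximation} returns $\vect X\in\{0,1\}^n$ with
\[
\E\bigl[f(\vect X)+\ip{\vect c}{\vect X}\bigr]\ge\alpha f(\vect y)+\beta\ip{\vect c}{\vect y}\qquad\forall\,\vect y\in\{0,1\}^n .
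\]
We allow an additive error of $(\max f+\|\vect c\|_\infty)/\mathrm{poly}(n)$, for a polynomial of our choice.

\begin{theorem}
As $\beta\to1$, the supremum of the constants $\alpha$ for which an $(\alpha,\beta)$-approximation exists with polynomially many queries is $(2\theta+o(1))/\ln\frac1{1-\beta}$. For $\beta=1$, no constant $\alpha>0$ is achievable.
\end{theorem}

\begin{proof}
For the algorithm, let $F$ be the multilinear extension of $f$, which is non-negative and DR-submodular. Take $M=1/(1-\beta)$ and $\eps=\min\{1/2,(\ln M)^{-1/3}\}$. Run gradient ascent on $[0,\beta]^n$ with directions $\vect g^t+\vect c$, where $(\mu^t,\vect g^t)$ comes from Algorithm~\ref{alg:stair}.

The vector $\vect g^t$ is linear in the values and derivatives of $F$ that it uses. We may therefore replace these by one-sample unbiased estimates, and then $|g^t_i|\le\max f$. Let $\vect X^t\sim\mu^t$. Lemma~\ref{lem:lin} and~\eqref{eq:oga}, with the comparator $\beta\vect y$, give
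\[
\frac1T\sum_t\E\bigl[F(\vect X^t)+\ip{\vect c}{\vect X^t}\bigr]\ge\frac{(1-\eps)^2}ZF(\beta\vect y)+\beta\ip{\vect c}{\vect y}-O\Bigl(\frac{n(\max f+\|\vect c\|_\infty)}{\sqrt T}\Bigr).
\]
By Lemma~\ref{lem:near}, $F(\beta\vect y)\ge\beta^2f(\vect y)$. We pick a uniformly random $t$ and round the coordinates of $\vect X^t$ independently, which preserves the left-hand side.

For the hardness, let $f$ be the restriction of $F_S$ to $\{0,1\}^{A\cup B}$, which is submodular. Let $c_i=-\theta'/r$ on $A$ and $c_i=\theta'/r$ on $B$, so that $\ip{\vect c}{\vect x}=\theta'(k-L(\vect x))$. Fix $k$ and let $r\to\infty$. By Lemma~\ref{lem:hide}, an algorithm with polynomially many queries has
\[
\E\bigl[f(\vect X)+\ip{\vect c}{\vect X}\bigr]\le\theta'k+\eps+o(1).
\]
On the other hand, $\ip{\vect c}{\vect y^S}=\theta'(k-2)$ and $f(\vect y^S)\ge(1-\eps)\ln k$. Hence
\[
\alpha(1-\eps)\ln k\le\eps+\theta'\bigl(2+(1-\beta)k\bigr).
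\]
For $\beta<1$, take $k=\lfloor\eps/(1-\beta)\rfloor$, and let first $\beta\to1$ and then $\eps\to0$. For $\beta=1$, let $k\to\infty$.
\end{proof}

\section{Conclusion}

We have determined the leading term of the optimal ratio for non-monotone DR-submodular maximization over general convex sets when feasibility is required only on average. It is $2\theta/\ln\Lambda$, both offline and online. The result is asymptotic. We have not optimized the lower-order terms, and for moderate $m$ the ratio $(1-m)/4$ exceeds our $\alpha(\Lambda)$. The exact ratio for a fixed $m$, in particular for $m=0$, remains open. It would also be interesting to know what can be achieved when the constraint must hold over every window of a given number of rounds.

\appendix
\section{Properties of DR-submodularity and of the Domain}

\begin{proof}[Proof of Lemma~\ref{lem:near}]
Let $\vect y'$ be the coordinatewise maximum of $\vect y$ and $\vect w$. The point $\vect y+(\vect y'-\vect y)/\eps$ lies in the cube, because $\vect y'-\vect y\le\eps(\vect 1-\vect y)$. Concavity along $\vect y'-\vect y\ge\vect 0$ and non-negativity give $F(\vect y')\ge(1-\eps)F(\vect y)$. Likewise, $\vect y'-(\vect y'-\vect w)/\eps$ lies in the cube, because $\vect y'-\vect w\le\eps\vect y'$. So $F(\vect w)\ge(1-\eps)F(\vect y')$.
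\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:greedy}]
Move from $\vect 0$ to $\vect y$ one coordinate at a time, in the order $1,\ldots,r$. By diminishing returns, the gain from adding $y_l\vect e_l$ is at least the gain from adding it to $\vect e_1+\dots+\vect e_{l-1}$. By concavity in coordinate $l$, the latter gain is at least $y_ld_l$. Summing over $l$ proves the first claim. With $\xi_{r+1}=0$, summation by parts gives
\[
\ip{\vect d}{\vect\xi}=\sum_{l=1}^r(\xi_l-\xi_{l+1})\bigl(\Psi(\vect e_1+\dots+\vect e_l)-\Psi(\vect 0)\bigr)\ge-\xi_1\Psi(\vect 0). \qedhere
\]
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:box}]
In box coordinates, each coordinate has minimum $0$ and maximum at least $1/2$ on $\K$. Choose a minimizer and a maximizer for each coordinate, and let $\vect o$ be the average of these at most $2n$ points. Then $\frac1{4n}\le o_i\le1-\frac1{2n}$.

If $\Lambda\ge n$, let $\vect z$ be the average of the minimizers. It satisfies $z_i\le1-1/n\le1-1/\Lambda$.

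Otherwise $\Lambda\ge1/(1-m)$, and we let $\vect z$ be a point that attains $m$. If the $i$-th side of $\mathcal B$ ends at $1$, then $z_i\le m\le1-1/\Lambda$ also holds in box coordinates. If it does not, then $z_i\le1/2\le1-1/\Lambda$.
\end{proof}

\end{document}
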